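# Monotonicity of rankings by the objective general index in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The objective general index ranks $n$ individuals by a weighted sum of $p$ scores, with positive weights computed from the same data. We ask whether an individual can move up the ranking by lowering its own scores. For multivariate normal data, under a weak bound on the covariance matrix, the worst-case threshold is $n=(2+2\sqrt2)\,p\log n$. Above it, with high probability, nobody can move up. Below it, a tiny decrease of one score can suffice. If $n\sim cp\sqrt{2\log n}$, the worst-case proportion of individuals who can move up is $\Phi(-c)$. The proof covers all the indices that one individual can bring about by a small finite set.

## 1 Introduction

League tables are meant to reward performance. A university should not drop because it attracts more citations, and a heptathlete should not climb by throwing a shorter distance. This requirement is called monotonicity. It holds automatically for a weighted sum whose positive weights are fixed in advance.

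The objective general index (OGI) of Sei [10] also has positive weights, but it obtains them from the sample covariance matrix. An individual who changes one score therefore changes the index of every competitor. Positivity of the weights compares two individuals in one data set, whereas monotonicity compares one individual in two data sets.

The high-dimensional theory of the OGI has concerned estimation of the weights. Bando, Sei and Yata [1] obtain consistency when $p^2\log p/n\to0$ and the normalized variances are bounded. Sei [11] argues by the replica method that consistency fails when $p/n$ has a positive limit. As far as we know, monotonicity has not been considered. We determine how many individuals are needed to guarantee it, including the constant, and how widely it can fail with fewer.

Related questions have been studied for other methods. Data-driven weights can destroy the monotonicity of poverty indices [7], and there are positive and negative results for network centralities [2] and for eigenvector weights from pairwise comparisons [6]. These results are deterministic. The sensitivity of rankings to noise and to externally chosen weights is treated in [8] and [5]. For the OGI, the failure comes from the feature that [1] contrasts with principal component analysis: variables that disagree with the majority receive large weights.

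Section 2 formulates the problem and Section 3 states the results. The proofs are in Section 4, and open questions are in Section 5.

## 2 Problem setting

Let $X\in\mathbb R^{n\times p}$ be a data matrix with $n>p$. Its rows correspond to individuals $s,t$, and its columns $x_1,\dots,x_p$ to variables. High scores are desirable. Division of vectors is entrywise, $\|\cdot\|$ is the Euclidean norm, and $e_t$ is the $t$-th coordinate vector.

**Lemma 1** ([9])**.** *Let $A$ be positive semi-definite and strictly copositive, that is, $v^\top Av>0$ for every nonzero $v\ge0$. Then $Av=\mathbf 1/v$ has exactly one solution $v>0$.*

By the implicit function theorem, the solution is continuous in $A$. All data matrices below are understood to have a strictly copositive $S=X^\top X/n$.

**Definition 1** ([10])**.** Let $\hat w>0$ solve $S\hat w=\mathbf 1/\hat w$. The vector $X\hat w$ lists the *objective general indices* of the individuals.

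We work with $w=\hat w/\sqrt n$ and call $g=Xw$ the index. Then
$$X^\top g=\mathbf 1/w,\qquad \|g\|^2=p. \tag{1}$$
The rank of individual $t$ is $1+\#\{s:g_s>g_t\}$.

**Definition 2.** A *manipulation* by $t$ replaces $X$ with $X'=X-e_td^\top$, where $d\in[0,\infty)^p$. Let $g'$ be the index of $X'$, with the weights recomputed. We say that $t$ *passes* $s$ if $g_s>g_t$ and $g'_s\le g'_t$. We say that $t$ *gains* if its rank becomes strictly smaller. The number of individuals who can gain by some manipulation is denoted by $N$.

The vector $d$ may depend on all the data and may be arbitrarily large. An individual who gains must pass someone.

Gains do occur. For $p=2$, the index is proportional to $x_1/\|x_1\|+x_2/\|x_2\|$. If $x_1=(-16,12,0)^\top$ and $x_2=(5,-12,0)^\top$, this vector is $(-27,-21,0)^\top/65$, so individual 1 is last. Lowering $-16$ to $-35$ gives $(-270,-288,0)^\top/481$, and individual 1 is second.

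Except in Theorem 1, we use the model of [1]. The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=(\sigma_{ij})$ is positive definite. Almost surely, every manipulated matrix has rank $p$ and $g$ has no ties. Rescaling the variables changes neither $g$ nor $N$. By Lemma 1 we may therefore impose the normalization of [1],
$$\Sigma\mathbf 1=\mathbf 1. \tag{2}$$
Both $p$ and $\Sigma$ may depend on $n$. "With high probability" means with probability tending to one as $n\to\infty$.

## 3 Main result

We begin with a result that needs no model. Let $\Pi$ be the orthogonal projection onto the column space $\mathcal C$ of $X$, and let $\ell=\max_t\Pi_{tt}$ be the largest leverage.

**Theorem 1.** *For every data matrix the following hold.*

*(i) If $g_t\le0$, then $g'_t\le0$ after every manipulation by $t$.*

*(ii) If $p\ell\le1/100$, then no individual can pass another.*

In the normal model $\ell=\mathrm O((p+\log n)/n)$ with high probability. Thus $p^2/n\to0$ is enough for monotonicity, whatever $\Sigma$ is. The upper half of the table is protected under a much weaker condition.

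**Theorem 2.** *Suppose that $(n-p)/(\sqrt p\log n)\to\infty$, with $\Sigma$ arbitrary. Then, with high probability, no individual can pass another by a manipulation that leaves its own index nonnegative.*

For the whole table we assume
$$\Sigma\mathbf 1=\mathbf 1,\qquad \max_i\sigma_{ii}\le\exp\big(n^{\mathrm o(1)}\big). \tag{3}$$
This includes the assumption $\max_i\sigma_{ii}=\mathrm O(1)$ of [1] and allows any polynomial growth. Call a manipulation *slight* if it lowers a single score by at most $1/n$ times the population standard deviation of that variable. The following is our main theorem.

**Theorem 3.** *(i) If (3) holds and*
$$\liminf_{n\to\infty}\frac{n}{p\log n}>2+2\sqrt2,$$
*then $N=0$ with high probability.*

*(ii) If*
$$\limsup_{n\to\infty}\frac{n}{p\log n}<2+2\sqrt2,$$
*then there are matrices $\Sigma$ satisfying (3) for which, with high probability, the last individual gains by a slight manipulation.*

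A positive proportion of individuals can gain only at a smaller order of $n$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Suppose that $n/(p\sqrt{2\log n})\to c\in[0,\infty)$.*

*(i) If $c>0$ and (3) holds, then $N/n\le\Phi(-c)+\mathrm o_{\mathrm P}(1)$.*

*(ii) There are matrices $\Sigma$ satisfying (3) for which every individual can place itself above at least $(\Phi(-c)-\mathrm o_{\mathrm P}(1))n$ others by a slight manipulation. For these matrices $N/n\ge\Phi(-c)-\mathrm o_{\mathrm P}(1)$.*

If $p$ is proportional to $n$, then $c=0$, and the last individual may reach the middle of the table. Replacing $X$ by $-X$ preserves the model and reverses the ranking, so every result has a mirror image. For instance, the winner may fall to the middle by slightly *improving* one score. Under the assumptions of Theorem 3(i), with high probability nobody can fall by improving.

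The mechanism is as follows. By (1), the OGI must correlate positively with every variable, so one variable can veto a direction that most others favour. An individual with a negative index can supply the required correlation alone, by lowering its score on that variable. This lifts the veto, at a cost to the individual's own index. If there are many vetoes, the individual can choose the most advantageous one to lift.

## 4 Proofs

We use standard Gaussian and binomial concentration inequalities [3]. We also use the fact that the singular values of an $n\times q$ standard normal matrix lie within $\sqrt q+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [12]. We write $x_\pm=\max(\pm x,0)$.

### 4.1 The effect of a manipulation

Fix a manipulation by $t$. Let $v>0$ be the new weight, so that $g'=X'v$ and $X'^\top g'=\mathbf 1/v$. Put
$$\lambda=d^\top v\ge0,\qquad a=-g'_t,\qquad B=\lambda a,\qquad b_i=v_i\,x_i^\top g'.$$
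The $b_i$ are computed from the true columns. They are analogues of the risk budgets of portfolio theory [4]. The definitions give
$$g'=Xv-\lambda e_t,\qquad b_i=1-a\,d_iv_i,\qquad \sum_i(1-b_i)=B. \tag{4}$$
Since $\|\Pi e_s\|^2\le\ell$ and $(I-\Pi)g'=-\lambda(I-\Pi)e_t$, we also have
$$\|u\|_\infty\le\sqrt\ell\,\|u\|\quad(u\in\mathcal C),\qquad \lambda^2(1-\ell)\le p. \tag{5}$$

Define
$$Y=X\operatorname{diag}(w),\qquad R=(I+YY^\top)^{-1},\qquad M=RY.$$
The singular value decomposition of $Y$ shows that $0\preceq I-R\preceq\Pi$. It also shows that the columns of $M$ lie in $\mathcal C$ and have norm at most $1/2$.

**Lemma 2.** *Let $\Delta=g'-g$, $\nu=v/w$ and $\omega=\nu+b/\nu-2\cdot\mathbf 1$. Then*
$$\Delta=M\omega-\lambda Re_t,\qquad \sum_i\omega_i=\lambda g_t-\|\Delta\|^2. \tag{6}$$

*Proof.* We have $\Delta=Y(\nu-\mathbf 1)-\lambda e_t$ and $Y^\top\Delta=b/\nu-\mathbf 1$. Hence
$$(I+YY^\top)\Delta=Y\omega-\lambda e_t,$$
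which is the first identity. For the second, take the inner product with $g$ and use $Y^\top g=\mathbf 1$ and $Y\mathbf 1=g$. This gives $2g^\top\Delta=\sum_i\omega_i-\lambda g_t$. Finally, $\|g'\|=\|g\|$ implies $2g^\top\Delta=-\|\Delta\|^2$. □

**Lemma 3.** *Suppose that*
$$2(5\|g\|_\infty+8)\max_{s,i}|M_{si}|\le\min_{s\ne t}(R_{tt}-R_{st}). \tag{7}$$
*Then every manipulation by which an individual passes another has $B\ge1$.*

*Proof.* Suppose that $B<1$. We claim that $\|\omega\|_1\le\lambda(5|g_t|+8)$.

If $a\le0$, then $b_i\ge1$ and $\omega_i\ge0$ for all $i$, so the claim follows from (6).

If $a>0$, then $0<b_i\le1$ by (4). Thus $\omega_i\ge2\sqrt{b_i}-2\ge-2(1-b_i)$. By (6) and $\lambda<1/a$,
$$(a+g_t)^2\le\|\Delta\|^2\le\lambda g_t+2B\le|g_t|/a+2.$$
This forces $a\le|g_t|+2$. Therefore
$$\|\omega\|_1=\sum_i\omega_i+2\sum_i(\omega_i)_-\le\lambda|g_t|+4\lambda a\le\lambda(5|g_t|+8).$$

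The claim, (6) and (7) give $\Delta_t-\Delta_s\le0$ for every $s\ne t$. Hence $t$ passes nobody. □

*Proof of Theorem 1.* (i) If $g_t\le0<g'_t$, then $\omega\ge0$. Now (6) gives $\Delta=0$, a contradiction.

(ii) We have $\|g\|_\infty\le0.1$, $|M_{si}|\le0.05$ and $R_{tt}-R_{st}\ge1-2\ell\ge0.98$. So (7) holds. Suppose that $t$ passes $s$. Since $g'=\Pi g'-\lambda(I-\Pi)e_t$ and $\|\Pi g'\|_\infty\le0.1$,
$$a\le-g'_s\le0.1+0.01\lambda,\qquad 0.99\lambda\le a+0.1.$$
These inequalities give $\lambda<1$ and $a<1$, contrary to Lemma 3. □

### 4.2 Rotation invariance

Conditionally on $S$, a normal data matrix is distributed as $OX_0$, where $X_0^\top X_0=nS$ and $O$ is a uniformly distributed orthogonal matrix. The weight $w$ depends only on $S$. Hence $g$, $M$, $R$ and $\Pi$ rotate with $O$.

A coordinate of a uniform unit vector exceeds $x>0$ with probability at most $e^{-nx^2/2}$. Moreover, $\Pi_{tt}$ has the $\mathrm{Beta}(p/2,(n-p)/2)$ distribution, which gives the bound on $\ell$ quoted in Section 3.

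*Proof of Theorem 2.* By a union bound, with high probability
$$\|g\|_\infty\le3\sqrt{p\log n/n},\qquad \max_{s,i}|M_{si}|\le\tfrac32\sqrt{\log n/n}.$$
The left side of (7) is then $\mathrm O\big((\sqrt p\log n+\sqrt{n\log n})/n\big)$. This is $\mathrm o((n-p)/n)$, because $\sqrt n\le\sqrt p+\sqrt{n-p}$.

Let $e$ be a fixed unit vector. Given $S$, the variable $e^\top Re$ is distributed as $\|R_0^{1/2}z\|^2/\|z\|^2$, where $z$ is standard normal and $R_0$ is a fixed matrix with the spectrum of $R$. Here $R_0\preceq I$, $\operatorname{tr}R_0\ge n-p$ and $(n-p)/\log n\to\infty$. By Gaussian concentration, with high probability
$$\tfrac34\operatorname{tr}R\le n\,e^\top Re\le\tfrac54\operatorname{tr}R$$
for all $e$ of the form $e_t$ or $(e_t\pm e_s)/\sqrt2$. Polarization gives $R_{tt}-R_{st}\ge(n-p)/(2n)$.

Thus (7) holds with high probability. By Lemma 3, passing requires $B\ge1$, and in particular $g'_t<0$. □

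The largest entries of a random vector of norm $\sqrt p$ have size
$$r=\sqrt{2p\log n/n}.$$
We need two estimates on this scale. Write $g_{(j)}$ for the $j$-th smallest entry of $g$.

**Lemma 4.** *Fix $\eta\in(0,1/2]$ and put $\kappa=1+3\eta$. Let $(g,h)=(Og_0,Oh_0)$, where $\|h_0\|\le\|g_0\|=\sqrt p$ and $g_0^\top h_0\ge-\eta p$. The following hold for $n\ge n_0(\eta)$.*

*(a) For $s\ne t$ and $y>0$,*
$$\mathrm P\big((g_t)_-^2+(h_t)_+^2+(h_s)_-^2\ge yr^2\big)\le C_\eta n^{-y/\kappa}.$$

*(b) Let $y_j=\log(n/j)/\log n$. With probability at least $1-2\exp(-n^{\eta/2})$, for all $j\ge n^\eta$,*
$$(g_{(j)})_-^2\ge(y_j-\eta)r^2,\qquad (h_{(j)})_-^2\le(y_j+\eta)r^2.$$

*Proof.* (a) Write an $n\times2$ standard normal matrix as $\Gamma=U(\Gamma^\top\Gamma)^{1/2}$. Then $U$ is a uniform frame and $\mathrm E(\Gamma\mid U)=\gamma_nU$, where $\gamma_n^2\sim n$. Jensen's inequality therefore gives
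$$\mathrm E\exp\{\gamma_n\operatorname{tr}(A^\top O)\}\le\exp(\|A\|_F^2/2) \tag{8}$$
for every matrix $A$ of rank at most two.

Put $\xi=(-g_t,h_t,-h_s)$. For a unit vector $c\ge0$ in $\mathbb R^3$, we have $c^\top\xi=\operatorname{tr}(A^\top O)$ with
$$A=-c_1e_tg_0^\top+(c_2e_t-c_3e_s)h_0^\top,\qquad \|A\|_F^2\le(1+\eta)p.$$
Take a sufficiently fine finite net of unit vectors in each face of the nonnegative orthant. Whenever $\xi_+\ne0$, some net point satisfies $c^\top\xi\ge\|\xi_+\|/\sqrt{1+\eta/2}$. Chernoff's bound from (8) and a union bound prove (a).

(b) Let $z$ be standard normal in $\mathbb R^n$. The number of its entries below $-\sqrt{2(y_j+\eta/2)\log n}$ has mean at most $jn^{-\eta/2}$. If $y_j>\eta$, the number below $-\sqrt{2(y_j-\eta/2)\log n}$ has mean at least $jn^{\eta/3}$. By binomial tail bounds, the first number is less than $j$ and the second is at least $j$, except with probability $2e^{-j}$.

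Also $|n/\|z\|^2-1|\le\eta/4$ except with probability exponentially small in $n$. Sum over $j\ge n^\eta$, and represent each of $g$ and $h$ as a multiple of $z/\|z\|$. □

### 4.3 Covering the manipulated indices

We now show that the manipulations with a given integer part of $B\ge1$ produce few essentially different indices. Define
$$K=\sup_{v\ge0,\ v\ne0}\ \max_i\frac{v_i\|x_i\|}{\|Xv\|},\qquad L=2+\log_2(2Kp).$$
Both numbers depend only on $S$.

**Lemma 5.** *Fix $\eta\in(0,1/2]$. For each integer $k\ge1$ there is a set $\mathcal H_k\subset\mathcal C$ of at most $(1+pL)^k$ vectors $h$, each with $\|h\|\le\sqrt p$ and $g^\top h\ge-\eta p$, which has the following property. If $\ell\le\eta^2/2$, then every manipulation with $\lfloor B\rfloor=k$ satisfies*
$$g'=h-\lambda e_t+u,\qquad h\in\mathcal H_k,\quad u\in\mathcal C,\quad \|u\|\le3\lambda\sqrt\ell+3\sqrt k. \tag{9}$$
*For orthogonal $O$, the sets $O\mathcal H_k$ have the same properties for the data $OX$.*

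*Proof.* For $h\in\mathcal C$ and $v>0$, put $\rho=\|h-Xv\|$ and $b_i=v_ix_i^\top h$. Call the pair $(h,v)$ admissible if
$$\|h\|\le\sqrt p,\qquad \rho\le\eta\sqrt p,\qquad b_i\le1\ \text{ for all }i,\qquad \sum_i(1-b_i)<k+1.$$
Since $g^\top Xv>0$, an admissible pair has $g^\top h\ge-\eta p$.

The set $J=\{i:b_i<0\}$ has at most $k$ elements. Give each $i\in J$ the level
$$\big\lceil\log_2(v_i\|x_i\|\sqrt p)\big\rceil_+.$$
There are at most $L$ possible levels, because $\|Xv\|\le2\sqrt p$. The *type* of the pair consists of $J$ and these levels. There are at most $\sum_{j\le k}(pL)^j\le(1+pL)^k$ types.

Let $(h,v)$ and $(\tilde h,\tilde v)$ have the same type, and consider
$$T_i=(v_i-\tilde v_i)\,x_i^\top(h-\tilde h)=b_i\Big(1-\frac{\tilde v_i}{v_i}\Big)+\tilde b_i\Big(1-\frac{v_i}{\tilde v_i}\Big).$$
There are three cases.

- If $i\notin J$, the arithmetic–geometric mean inequality gives $T_i\le(b_i^{1/2}-\tilde b_i^{1/2})^2\le|b_i-\tilde b_i|$.
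- If $i\in J$ has positive level, then $1/2<v_i/\tilde v_i<2$, so $T_i\le|b_i|+|\tilde b_i|$.
- If $i\in J$ has level zero, then $|v_i-\tilde v_i|\le1/(\|x_i\|\sqrt p)$. Both $x_i^\top h$ and $x_i^\top\tilde h$ lie in $[-\|x_i\|\sqrt p,0]$, so $T_i\le1$.

In every case $T_i\le(1-b_i)+(1-\tilde b_i)$. It follows that
$$\|h-\tilde h\|^2\le\sum_iT_i+(\rho+\tilde\rho)\|h-\tilde h\|\le4k+(\rho+\tilde\rho)\|h-\tilde h\|,$$
and hence
$$\|h-\tilde h\|\le\rho+\tilde\rho+2\sqrt k. \tag{10}$$

For each type that occurs, choose a pair whose $\rho$ is within 1 of the infimum for that type. Let $\mathcal H_k$ consist of the chosen vectors $h$. Admissibility, types and $\rho$ are preserved by rotations, which gives the last assertion.

Now take a manipulation with $\lfloor B\rfloor=k$. By (4) and (5), the pair $(\Pi g',v)$ is admissible, with $\rho\le\lambda\sqrt\ell$. By (10), the representative $h$ of its type satisfies
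$$\|\Pi g'-h\|\le2\lambda\sqrt\ell+1+2\sqrt k.$$
Then (9) holds with $u=\Pi g'-h+\lambda\Pi e_t$. □

### 4.4 Upper bounds

In Theorems 3(i) and 4(i) we have $p=\mathrm o(n)$, so $\Sigma/2\preceq S\preceq2\Sigma$ with high probability. For $v\ge0$, condition (2) gives
$$v_i\le\mathbf 1^\top\Sigma v\le\sqrt{p\,v^\top\Sigma v}.$$
Thus $K\le2\sqrt{p\max_i\sigma_{ii}}$, and $L=n^{\mathrm o(1)}$ by (3).

Condition on any such $S$, write $X=OX_0$, and rotate the sets of Lemma 5 with $O$. All estimates below are uniform in $S$. For fixed $\eta$ and large $n$,
$$|\mathcal H_k|\le n^{(1+\eta)k}\qquad\text{for all }k\ge1. \tag{11}$$
With high probability, $\ell=\mathrm o(1)$ and (7) holds. On this event every gain has $k=\lfloor B\rfloor\ge1$ and admits the representation (9). In particular,
$$k\le a\lambda,\qquad \lambda=a+h_t+u_t,\qquad \|u\|_\infty\le3\lambda\ell+3\sqrt{k\ell}. \tag{12}$$

*Proof of Theorem 3(i).* The hypothesis says that $\limsup(1+\sqrt2)r^2<1$. Choose $\eta$ so small that
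$$\limsup_{n\to\infty}\,(1+\sqrt2)(1+18\eta)r^2<1. \tag{13}$$
By Lemma 4(a) and (11), with high probability
$$(g_t)_-^2+(h_t)_+^2+(h_s)_-^2\le\kappa^2(k+2)r^2\qquad(k\ge1,\ h\in\mathcal H_k,\ s\ne t), \tag{14}$$
$$(g_t)_-^2+(h_t)_+^2\le2\kappa^2r^2\qquad(h\in\mathcal H_1,\ 1\le t\le n). \tag{15}$$
Indeed, the total failure probability is $\mathrm O(\sum_{k\ge1}n^{-2\eta k})$. With high probability, Lemma 4(b) also holds for all $h\in\mathcal H_1$.

Suppose that $t$ gains, and let $g_t=g_{(j)}$. At least $j$ individuals $s\ne t$ satisfy $g'_s\le g'_t$. Choose one of them with $h_s\ge h_{(j)}$, and put $\alpha=(h_s)_-$ and $\beta=(h_t)_+$. We claim that
$$\alpha^2+\beta^2\le(2+36\eta)kr^2. \tag{16}$$
Note that $\kappa^2\le1+11\eta$.

- If $k\ge2$, the claim follows from (14), since $k+2\le2k$.
- If $k=1$ and $j\ge n^\eta$, Lemma 4(b) gives $\alpha^2\le(g_t)_-^2+2\eta r^2$. The claim follows from (15).
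- If $k=1$ and $j<n^\eta$, Lemma 4(b) at $\lceil n^\eta\rceil$ gives $(g_t)_-^2\ge(1-3\eta)r^2$. The claim follows from (14).

Since $a\le-g'_s$, we obtain from (9) and (12)
$$a\le\alpha+\|u\|_\infty,\qquad \lambda\le\alpha+\beta+2\|u\|_\infty.$$
Together with (12) and (16), these give $\lambda=\mathrm O(\sqrt k)$ and $\|u\|_\infty=\mathrm O(\sqrt{k\ell})$, uniformly in $k$. The largest eigenvalue of the quadratic form $\alpha(\alpha+\beta)$ is $(1+\sqrt2)/2$. Hence
$$k\le a\lambda\le\alpha(\alpha+\beta)+\mathrm O(k\sqrt\ell)\le\big\{(1+\sqrt2)(1+18\eta)r^2+\mathrm o(1)\big\}k.$$
This contradicts (13). □

*Proof of Theorem 4(i).* Here $r\to\infty$ and $1/r\sim c\sqrt{p/n}$. Call $t$ typical if $h_t\le\kappa r\sqrt k$ for all $k\ge1$ and $h\in\mathcal H_k$. A given $t$ is atypical with probability at most $\sum_kn^{(1+\eta-\kappa^2)k}=\mathrm o(1)$. So there are $\mathrm o_{\mathrm P}(n)$ atypical individuals.

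Suppose that a typical $t$ gains. By (12), $k\le(1+\mathrm o(1))\,a(a+\kappa r\sqrt k)$. Since $r\to\infty$, this gives $a\ge(1-\mathrm o(1))\sqrt k/(\kappa r)$. Thus, for large $n$,
$$a\ge c'\sqrt{kp/n},\qquad c'=c/\kappa^2.$$

We count the individuals $s$ with $g'_s\le-a$. If $k\ge k_0=1/(\eta c'^2)$, there are at most $p/a^2\le\eta n$ of them.

If $k<k_0$, then $\|u\|=\mathrm o(\sqrt p)$ by (5) and (9). So all but $\mathrm o(n)$ of these individuals satisfy
$$h_s\le-(1-\eta)c'\sqrt{p/n}.$$
Put $\pi_\eta=\Phi(-(1-\eta)c')$. A uniformly rotated vector of norm at most $\sqrt p$ has at most $(\pi_\eta+\eta)n$ such entries, except with probability exponentially small in $n$. This follows by writing the vector as a multiple of $z/\|z\|$ and applying Hoeffding's inequality. By (11), with high probability the bound holds for all $h\in\mathcal H_k$ with $k<k_0$.

In both cases $t$ ends in one of the last $(\pi_\eta+2\eta)n$ places. Since it gains, it also started in one of them. Therefore $N/n\le\pi_\eta+2\eta+\mathrm o_{\mathrm P}(1)$. Now let $\eta\to0$. □

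### 4.5 Lower bounds

One construction serves for Theorems 3(ii) and 4(ii). In both cases $n=\mathrm O(p\log n)$, so $r$ is bounded away from zero. Put $q=\lfloor p/\log n\rfloor$. Then $q=\mathrm o(p)$ and $q=n^{1-\mathrm o(1)}$.

Let $z_0,\dots,z_{q+1}$ be independent standard normal vectors in $\mathbb R^n$, and write $z_{si}$ for the $s$-th entry of $z_i$. Define
$$\begin{aligned}
x_j&=z_{q+1}+n^{-4}z_j\qquad(1\le j\le q),\\
x_{q+1}&=-z_{q+1},\\
x_{q+2}=\dots=x_p&=n^{-1}z_0-\sum_{j=1}^qz_j.
\end{aligned} \tag{17}$$
The covariance matrix is singular, and we perturb it at the end. Almost surely, the distinct columns together with any one $e_t$ are linearly independent, so all the indices below exist.

**Lemma 6.** *Let $g'$ be the index after individual $t$ lowers its $i$-th score by $1/n$. With high probability, uniformly in $t\le n$ and $i\le q$,*
$$g'=-\sqrt{p/n}\,z_i-\lambda e_t+f,\qquad a\lambda=1+\mathrm o(1),$$
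*where $\lambda=\mathrm O(r)$, $\|f\|_\infty=\mathrm o(r)$ and $\|f\|=\mathrm o(\sqrt p)$.*

*Proof.* With high probability, all singular values of $(z_0,\dots,z_{q+1})$ are $(1+\mathrm o(1))\sqrt n$, all its entries are $\mathrm O(\sqrt{\log n})$, and $\ell=\mathrm O(q/n)=\mathrm o(1)$. We work on this event.

Let $h$ be the index of the data with column $i$ deleted, so that $\|h\|^2=p-1$. Write $h=X\tilde v$ with $\tilde v_i=0$ and $\tilde v_j=1/x_j^\top h$ for $j\ne i$. Both $y=h$ and $y=g'$ have positive inner product with every $x_j$, $j\ne i$. By (17),
$$0<-z_{q+1}^\top y<n^{-4}z_j^\top y\quad(1\le j\le q,\ j\ne i),\qquad\text{and so}\qquad |x_i^\top y|\le4n^{-3}. \tag{18}$$

We first identify $h$. The total weight of the copies of $x_p$ is $W=(p-q-1)/x_p^\top h$. The coefficient of $z_i$ in $h$ is $-W$, so $W\le(1+\mathrm o(1))\sqrt{p/n}$. Using (18), we get
$$(1-\mathrm o(1))\sqrt{np}\le x_p^\top h\le n^{-1}z_0^\top h-z_i^\top h.$$
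It follows that $\|h+\sqrt{p/n}\,z_i\|=\mathrm o(\sqrt p)$. The vector $h+\sqrt{p/n}\,z_i$ has a rotation-invariant distribution. With high probability, for all $i$, its entries are therefore at most $3\sqrt{\log n/n}$ times its norm in absolute value. Thus
$$\|h+\sqrt{p/n}\,z_i\|_\infty=\mathrm o(r).$$

We next compare $g'$ with $h$. By (5), $v_i=n\lambda\le2n^{3/2}$. So (4) and (18) give $a\lambda=1-v_ix_i^\top g'=1+\mathrm o(1)$. Put $u=g'-h+\lambda e_t=X(v-\tilde v)$. For large $n$,
$$\|u\|^2-\lambda u_t=u^\top(g'-h)=\sum_{j\ne i}(v_j-\tilde v_j)\Big(\frac1{v_j}-\frac1{\tilde v_j}\Big)+v_ix_i^\top(g'-h)\le1,$$
because the sum is nonpositive and the last term is $\mathrm O(n^{-3/2})$. Hence $\|u\|\le\lambda\sqrt\ell+1$.

The equation $\lambda(\lambda-h_t-u_t)=1+\mathrm o(1)$ and the bound $h_t=\mathrm O(r)$ now give $\lambda=\mathrm O(r)$. Therefore $\|u\|=\mathrm O(r)=\mathrm o(\sqrt p)$, and $\|u\|_\infty=\mathrm o(r)$ by (5). Take $f=h+\sqrt{p/n}\,z_i+u$. □

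*Proof of Theorem 3(ii) for (17).* The maximum of $\alpha(\alpha+\beta)$ on the circle $\alpha^2+\beta^2=2$ is $1+\sqrt2$, attained at $\sqrt2(\cos\frac\pi8,\sin\frac\pi8)$. Since $\liminf(1+\sqrt2)r^2>1$, we can fix $\alpha>1$ and $\beta>0$ with
$$\alpha^2+\beta^2<2,\qquad \liminf_{n\to\infty}\alpha(\alpha+\beta)r^2>1.$$

For fixed $t$, consider the events
$$z_{ti}\le-\beta\sqrt{2\log n}\quad\text{and}\quad\max_{s\ne t}z_{si}\ge\alpha\sqrt{2\log n}\qquad(1\le i\le q).$$
They are independent, and each has probability $n^{1-\alpha^2-\beta^2+\mathrm o(1)}$. The probability that none occurs is at most $\exp(-n^{2-\alpha^2-\beta^2-\mathrm o(1)})$. So with high probability every $t$ has a suitable pair $(i,s)$.

For this pair, Lemma 6 gives
$$a\{a+(\beta-\mathrm o(1))r\}\le1+\mathrm o(1),\qquad g'_s\le-(\alpha-\mathrm o(1))r.$$
The first inequality implies $a\le(\alpha-\delta)r$ for a constant $\delta>0$. Hence $g'_s<g'_t$. Every individual can thus avoid the last place, including the one who holds it. □

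*Proof of Theorem 4(ii) for (17).* Fix $0<\beta<1$. By the same independence argument, with high probability every $t$ has some $i\le q$ with $z_{ti}\le-\beta\sqrt{2\log n}$. Lemma 6 gives $\lambda\ge(\beta-\mathrm o(1))r$, and so
$$\sqrt{n/p}\;g'_t\ge-c/\beta-\mathrm o(1).$$
It also gives $\|\sqrt{n/p}\,g'+z_i\|=\mathrm o(\sqrt n)$. The empirical distribution functions of the vectors $z_i$ converge to $\Phi$ in probability, uniformly in $i$. Therefore at least $(\Phi(-c/\beta)-\mathrm o(1))n$ individuals lie strictly below $t$. Now let $\beta\to1$. □

It remains to check (3) and to make the covariance matrix positive definite. The covariance matrix $\Sigma$ of (17) is strictly copositive. Let $w^*>0$ solve $\Sigma w^*=\mathbf 1/w^*$, and put $W^*=\sum_{j\ge q+2}w^*_j$. The population index has variance $p$, so its coefficients on the independent normal variables are at most $\sqrt p$ in absolute value. These coefficients are
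$$W^*/n,\qquad n^{-4}w^*_j-W^*\quad(j\le q),\qquad \sum_{j\le q}w^*_j-w^*_{q+1}.$$
Hence $W^*\le n^{3/2}$, $w^*_j\le2n^{11/2}$ for $j\le q$, and $w^*_{q+1}\le3n^{13/2}$. After rescaling to (2), the diagonal entries are $(w_i^*)^2\sigma_{ii}\le9n^{13}$.

Now add independent $N(0,\varepsilon^2)$ noise to all entries of $x_{q+2},\dots,x_p$. The covariance matrix becomes positive definite. For fixed $n$, the conclusions above involve only strict inequalities between index values under finitely many manipulations. By continuity of the weights, we can choose $\varepsilon>0$ so small that all these inequalities persist with probability at least $1-1/n$, and that the rescaled diagonal entries are at most $10n^{13}$. This completes the proofs of Theorems 3 and 4. □

## 5 Discussion

Under (3), about $4.83\,p\log n$ individuals guarantee monotonicity of the OGI ranking with high probability, and the constant cannot be reduced. This is far below the sample size at which [1] guarantees consistency of the weights. Limiting the size of a score change to $1/n$ standard deviations does not move the threshold.

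The lower bounds are worst-case statements. They use nearly collinear variables, for which $\max_i\sigma_{ii}$ grows polynomially, and the threshold may be lower when $\max_i\sigma_{ii}$ is bounded. We also leave open the threshold without condition (3). Theorems 1 and 3 place it between the orders $p\log p$ and $p^2$. Coalitions of individuals and the case $p\ge n$ remain to be studied.

## References

[1] Bando, T., Sei, T. and Yata, K. Consistency of the objective general index in high dimensional settings, Manuscript.

[2] Boldi, P., Luongo, A. and Vigna, S. (2017). Rank monotonicity in centrality measures, *Network Science*, **5** (4), 529–550.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press.

[4] Bruder, B. and Roncalli, T. (2012). Managing risk exposures using the risk budgeting approach, MPRA Paper No. 37246.

[5] Chen, H. and Jagadish, H. V. (2026). The general stability of ranking, Preprint, arXiv:2607.01546.

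[6] Csató, L. and Petróczy, D. G. (2021). On the monotonicity of the eigenvector method, *European J. Oper. Res.*, **292** (1), 230–237.

[7] Dutta, I., Nogales, R. and Yalonetzky, G. (2021). Endogenous weights and multidimensional poverty: a cautionary tale, *J. Development Economics*, **151**, 102649.

[8] Hall, P. and Miller, H. (2010). Modeling the variability of rankings, *Ann. Statist.*, **38** (5), 2652–2677.

[9] Marshall, A. W. and Olkin, I. (1968). Scaling of matrices to achieve specified row and column sums, *Numer. Math.*, **12**, 83–90.

[10] Sei, T. (2016). An objective general index for multivariate ordered data, *J. Multivariate Anal.*, **147**, 247–264.

[11] Sei, T. (2018). Inconsistency of diagonal scaling under high-dimensional limit: a replica approach, Preprint, arXiv:1808.05781.

[12] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices, in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 210–268.
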